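# Backpropagation and Aggregation in Circuit Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a circuit graph neural network (C-GNN), a node may apply any tail-symmetric arithmetic circuit to its neighborhood. We determine for which such layers the backward pass can again be carried out with messages of constant dimension. Suppose that the neighbors can recover the gradient of a rational aggregation function from $w$ broadcast numbers. We show that the function is then determined by $O(w^2)$ adaptively chosen sums and products over the neighborhood, and that this bound is tight. For division-free networks, sums suffice and the simulation is exact on all inputs. In particular, a polynomial layer of polynomial degree whose backward pass is a C-GNN has constant-depth circuits of polynomial size.

## 1 Introduction

Most graph neural networks collect information by adding up messages. Barlag, Holzapfel, Strieker, Virtema and Vollmer [3] introduced a much more liberal model, the C-GNN. Its nodes evaluate constant-depth arithmetic circuits that only have to be symmetric in the neighbors. Their results concern the forward computation of such networks.

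**Our motivation.** Arithmetic circuits are closed under taking gradients [6], and so are networks that aggregate by summation. In the backward pass of such a network, a node broadcasts a few numbers, and each neighbor computes its own partial derivative from these and its own feature. Memory-efficient implementations of attention use the same principle [14]. This suggests a question about the more liberal model:

> For which layers of a C-GNN is the backward pass again a C-GNN?

The condition does not mention sums. We show that it nevertheless forces them.

**Main Results.** The *gradient width* $w$ of an aggregation function is the number of independent reals that the node has to broadcast. Let the node have $n\ge4(w+1)^2$ neighbors.

1. A rational aggregation function of gradient width $w$ is determined by $2w^2+1$ sums and products, taken in $2w+1$ rounds (Theorem 3.8). At least $w/2$ are always needed, and sometimes $\Omega(w^2)$ are (Theorems 3.7 and 3.9).
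2. Suppose that a polynomial layer of polynomial degree has a division-free backward pass of constant depth and dimension. Then a sum-aggregation network of constant depth and dimension computes the layer exactly, and the layer lies in $\mathrm{FAC}^0_{\mathbb R}$ (Theorem 3.12).
3. One such backward network serves all graph sizes if and only if the layer is an aggregate-combine layer that sums a fixed list of monomials (Theorem 3.12).

Three comments clarify the scope.

- The bounds in the first result do not depend on the degree or circuit size of the function, or on the feature dimension.
- Aggregation functions outside $\mathrm{FAC}^0_{\mathbb R}$ are proposed in [3] as a way to gain expressivity. For polynomials of polynomial degree, the second result shows that this gives up a backward pass within the model.
- We study exact gradients and broadcast messages. Automatic differentiation that addresses each edge separately is not restricted by our results.

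**Organization.** Section 2 fixes notation, Section 3 presents the results, and Section 4 lists open questions. Statements marked † are proved in full in the appendix.

**Related Work.** C-GNNs were extended by recurrence in [4]. Symmetric functions can be represented through sums [24], but in general the number of sums grows with $n$ [23, 25]. The same holds for the efficient representations of symmetric polynomials in [9, 7] and of functions of Boolean vectors in [8]. Efficient reverse-mode rules for particular reductions appear in [12]. We know of no earlier converse that derives a bounded number of sums from a cheap backward pass.

The closest results in spirit are the Darmois–Koopman–Pitman theorem and the additive separability of fully aggregative games [13]. Abelson [1] bounded real communication by the rank of a mixed Hessian. Our first step yields implicit equations like those of equilibrium aggregation [5], and the main work is to solve them in finitely many rounds.

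For this we adapt the classical conversion of certificates into decision trees [2, 10]. For linear equations, termination in $2w$ steps is familiar from Broyden's method [16], and a lower bound for matrix-vector queries is given in [11]. Polynomials whose Hessian has very small rank were classified by Gordan and Noether and by de Bondt [15]. Lemma 3.11(a) is classical, see [18].

## 2 Preliminaries

We write $\mathrm{FAC}^0_{\mathbb R}$ for the function families computed by circuits of constant depth and polynomial size, with real constants and unbounded fan-in addition and multiplication. These are polynomials of polynomial degree. The class $\mathrm{FAC}^0_{\mathbb R}[\mathrm{inv}]$ also allows the gate $\mathrm{inv}(z)=1/z$, where $\mathrm{inv}(0)=0$. Families are non-uniform.

**Definition 2.1** (cf. [3]). A *layer* of dimension $k$ is a sequence of maps $f_n\colon(\mathbb R^k)^{n+1}\to\mathbb R^k$ such that $f_n(x_0,x_1,\dots,x_n)$ is *tail-symmetric*, that is, symmetric in $x=(x_1,\dots,x_n)$. On a labeled graph, a node of degree $n$ applies $f_n$ to its own label $x_0$ and the labels $x$ of its neighbors. A *C-GNN* is a finite sequence of layers given by circuit families, each followed by an activation function.

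To compare networks of different dimensions, we pad inputs with zeros and read outputs from the first coordinates.

**Definition 2.2** (cf. [17]). A *sum-GNN* is a C-GNN whose layers have the form
$$\mathrm{UPD}_n\Big(x_0,\ \sum_{i=1}^n\mathrm{MSG}_n(x_0,x_i)\Big).$$

The *power sums* are $p_\alpha(x)=\sum_{i=1}^n x_i^\alpha$ for $0\ne\alpha\in\mathbb N^k$. It is classical that they generate all symmetric polynomials in $x$.

## 3 Graph Neural Networks and their Gradients

### 3.1 Model of Computation

**Definition 3.1.** Let $F_v$ be the output of a layer at node $v$. The *backward pass* of the layer maps a graph with labels $(x_v,\lambda_v)\in\mathbb R^{2k}$ to the graph in which node $u$ has the label $\nabla_{x_u}\sum_v\lambda_v\cdot F_v$.

A polynomial layer is *backpropagatable* if there are constants $L,M$ such that, for every graph size, its backward pass is computed by a C-GNN with $L$ polynomial layers of dimension $M$ and identity activations. The circuits of this network may be arbitrarily large.

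Now fix $n$. An *aggregator* is a tail-symmetric rational function $f\in\mathbb R(x_0,x)$. Let $\Omega$ be an algebraic closure of $\mathbb R(x_0,x)$, and let $B\subset\Omega$ be the algebraic closure of $\mathbb R(x_0)$. The field $B$ represents what a node knows without consulting its neighbors.

Let $y$ be a $k$-tuple of variables. The *coefficients* of a rational function of $y$ are taken in lowest terms with monic denominator.

**Definition 3.2.** A *gradient rule* for $f$ is a $g\in\Omega(y)^k$ with $\nabla_{x_i}f=g(x_i)$ for $1\le i\le n$. Its *width* is the transcendence degree of its coefficients over $B$. The *gradient width* $w(f)$ is the least width of a gradient rule.

**Lemma 3.3.** *If a layer is backpropagatable, then every component of every $f_n$ has a gradient rule of width at most $LM$ that is polynomial in $(x_0,x,y)$. If one backward network serves all graph sizes, these rules have bounded degree in $y$.*

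*Proof.* Take a star with $n$ leaves. Let $\lambda$ be a unit vector at the center and zero at the leaves. By induction on the layers, the state of leaf $i$ is a polynomial in $x_i$ and the states of the center, and it is the same polynomial for all $i$. The states of the center contain at most $LM$ entries outside $B$. In a fixed network, the circuits at the leaves do not depend on $n$. ∎

The same argument bounds the width for networks with division, provided no denominator vanishes identically on these inputs.

Call a tuple *generic* over a field if its entries are algebraically independent over that field. Counting transcendence degrees gives:

**(G)** If $E$ has transcendence degree $t$ over a subfield of $B$, then $x_i$ is generic over $E(x_1,\dots,x_{i-1})$ for all but at most $t$ indices $i$.

**Lemma 3.4.** *Two gradient rules for $f$ whose widths add up to less than $n$ are equal.*

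*Proof.* By (G), some $x_i$ is generic over the coefficients of both rules, and the rules agree at $x_i$. ∎

**Remark 3.5.** C-GNNs are not closed under gradients. Let $k=1$.

- The product $f=\prod_i x_i$ has the rule $f/y$, of width 1. By Lemma 3.4, every polynomial rule has width at least $n-1$. So product aggregation is not backpropagatable without division.
- Let $m=\lfloor n/2\rfloor$. The function $\sum_{i,j}(1+x_ix_j)^m$ has the rule $\sum_{l=1}^m2l\binom ml p_l(x)y^{l-1}$. Its gradient width is therefore $m$, and division does not help.

**Definition 3.6.** A *statistic* over a field $E\subseteq\Omega$ is a sum $S_\varphi(X)=\sum_{i=1}^n\varphi(X_i)$ or a product $P_\psi(X)=\prod_{i=1}^n\psi(X_i)$, where $\varphi,\psi\in E(y)$. We evaluate it only where all terms are defined and all factors are nonzero.

A *protocol* starts with the field $B$. In each round it chooses statistics over the current field, adjoins their values at $x$, and takes the algebraic closure. It *computes* $f$ if the last field contains $f$.

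Thus the messages are rational in the neighbor's feature. Their coefficients, and the output, are algebraic functions of $x_0$ and the earlier results. This describes a computation over $\mathbb C$ near a generic input. Section 3.4 returns to real circuits and all inputs.

### 3.2 From sums and products to gradients

This direction is reverse-mode differentiation [6].

**Theorem 3.7.** *If a protocol with $q$ statistics computes $f$, then a protocol with at most $2q$ statistics computes all coefficients of a gradient rule for $f$. In particular, $w(f)\le2q$.*

*Proof.* Adjoin the values one at a time, discarding those already in the current field. The remaining values $s_j$ are algebraically independent over $B$. Differentiation over $B$ gives
$$df=\sum_j a_j\,ds_j,\qquad ds_j=\sum_i\omega_j(x_i)\cdot dx_i+\sum_{l<j}S_{m_{lj}}(x)\,ds_l,$$
where the $a_j$ and the rational functions $\omega_j,m_{lj}$ are defined over the last field. For products, use logarithmic derivatives. In decreasing order of $j$, compute
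$$\lambda_j=a_j+S_{\sum_{l>j}\lambda_lm_{jl}}(x),$$
using one sum each. Then $g=\sum_j\lambda_j\omega_j$ is a gradient rule. ∎

### 3.3 From gradients to sums and products

**Theorem 3.8†.** *Let $f$ be an aggregator of gradient width $w$, and let $n\ge4(w+1)^2$. Then $f$ is computed by a protocol with at most $2w+1$ rounds and $2w^2+1$ statistics.*

*Proof idea.* Symmetry of second derivatives forces the parameters of the gradient rule to satisfy $w$ equations, each of which prescribes a sum or a product. Because $f$ is rational, these equations have only one nondegenerate solution. In each round we evaluate the equations at a generic guess consistent with the earlier results. Either one of the true equations becomes known, or the degree of their Jacobian determinant in the unknown sums drops. Each event occurs at most $w$ times.

**Theorem 3.9†.** *For $k=1$, $m\ge1$ and $n\ge4(m+1)^2$, there is an aggregator of gradient width at most $2m$ for which every protocol needs more than $m^2/8$ statistics.*

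The aggregator is one coordinate of the solution of a linear system whose coefficients are power sums.

### 3.4 Simulating C-GNNs with sum-GNNs

Polynomial gradient rules give a stronger normal form.

**Theorem 3.10†.** *Let $f$ be a polynomial aggregator of degree at most $\Delta$. Suppose it has a gradient rule $g$ of width at most $w$ that is polynomial in $(x_0,x,y)$, and let $n\ge4(w+1)^2$. Then $f=Q(x_0,p(x))$ for a real polynomial $Q$ of degree at most $\Delta$ whose Hessian with respect to $p$ has rank at most $w$ everywhere. Only power sums with $|\alpha|\le\min(\Delta,1+\deg_yg)$ occur in $Q$.*

The number of power sums in $Q$ may be large. The next lemma shows that few linear combinations of them are needed.

**Lemma 3.11.** *Let $Q$ be a polynomial on a real or complex vector space $V$. Suppose its Hessian attains its maximal rank $r$ at $z_0$, and put $W=\ker\nabla^2Q(z_0)$.*

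*(a) The gradient of $Q$ is constant on $z_0+W$.*

*(b) If $r\ge1$, the restriction of $Q$ to every translate of $W$ has Hessian rank at most $r-1$.*

*Proof.* (a) Near $z_0$, the map $\nabla Q$ is a submersion onto an $r$-dimensional manifold $Y$. The Hessian is symmetric, so at every point of the fiber through $z_0$ its kernel is the annihilator of $T_{\nabla Q(z_0)}Y$. The fiber therefore has constant tangent space $W$ and is locally an open part of $z_0+W$. The claim follows because $Q$ is a polynomial.

(b) Let $z$ have Hessian rank $r$ and satisfy $\nabla Q(z)\ne\nabla Q(z_0)$. Such points are dense. Put $W_z=\ker\nabla^2Q(z)$. By (a), the affine spaces $z+W_z$ and $z_0+W$ are disjoint, so $W+W_z\ne V$. The image of $W$ in $V/W_z$ thus has dimension less than $r$. Hence $\nabla^2Q(z)$ has rank less than $r$ on $W$, and by density this holds for all $z$. ∎

**Theorem 3.12†.** *Let $(f_n)$ be a polynomial layer with $\deg f_n=n^{O(1)}$ and of arbitrary circuit complexity.*

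1. *If it is backpropagatable, it is computed exactly, on all labeled graphs, by a sum-GNN of constant depth and dimension with message and update functions in $\mathrm{FAC}^0_{\mathbb R}[\mathrm{inv}]$.*
2. *If it is backpropagatable, it belongs to $\mathrm{FAC}^0_{\mathbb R}$.*
3. *Its backward pass is computed on all graphs by a single C-GNN with $\mathrm{FAC}^0_{\mathbb R}$ layers and identity activations if and only if $f_n=Q_n(x_0,(p_\alpha(x))_{|\alpha|\le r})$ for a constant $r$ and polynomial maps $Q_n$ of degree $n^{O(1)}$.*

The simulation in (1) is exact, so it can be composed. A C-GNN with backpropagatable $\mathrm{FAC}^0_{\mathbb R}$ layers, and arbitrary activation functions between them, therefore equals a sum-GNN with the same activation functions.

## 4 Conclusion

For rational aggregation functions, a backward message of bounded dimension is equivalent to a bounded number of sums and products. The two quantities are at most quadratically apart, and this gap occurs. For polynomial layers, the requirement on the backward pass also bounds the circuit complexity of the forward pass.

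We do not know whether the gate $\mathrm{inv}$ can be removed from Theorem 3.12(1), or whether the quadratic gap occurs for polynomials. Our proofs also do not cover transcendental gates, such as the sigmoid, *inside* the aggregating circuit. Lemma A.4 uses rationality and would need a replacement there.

## A Appendix

Section A.1 collects facts about statistics. Sections A.2 and A.3 contain the deferred proofs.

### A.1 Auxiliary results for Section 3.1

The *slope* of $S_\varphi$ is $\nabla\varphi$, and the slope of $P_\psi$ is $\nabla\psi/\psi$. Statistics are *independent* if their slopes are linearly independent.

A statistic over an algebraically closed field $E\subseteq\Omega$ is *known to $E$* if its value at $x$ lies in $E$. Let $N(E)$ be the $\Omega$-span of the slopes of the known statistics. Let $A(E)$ be the $\Omega$-span of the functions $\varphi$ for which $S_\varphi$ is known. It contains the constants.

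The vectors $\nabla\pi/\pi$, for distinct irreducible polynomials $\pi$, are linearly independent modulo gradients of rational functions. Indeed, a pole of $\varphi$ gives $\nabla\varphi$ a pole of order at least two. Linear relations between slopes therefore split into affine relations between the $\varphi$ and multiplicative relations, up to constants, between the $\psi$. Since $E$ is algebraically closed, we obtain:

**(S)** If $\nabla\varphi\in N(E)$, then $\varphi\in A(E)$. If $\nabla\psi/\psi\in N(E)$, then $P_{c\psi}$ is known to $E$ for some constant $c\neq0$. A statistic over $E$ whose slope lies in $N(E)$ is known to $E$.

A list of statistics is *saturated* if its functions $\psi$ generate a subgroup of $\Omega(y)^*/\Omega^*$ with torsion-free quotient.

We use three classical results.

- **Weil's bound** (see [20]). Let $e$ be a nontrivial additive character of $\mathbb F_\ell$, and let $\chi$ be a multiplicative character of order $\ell-1$. Let $\Phi,\Psi$ be univariate rational functions, with $\deg\Phi$ below the characteristic. Suppose that $\Phi$ is nonconstant, or that $\Psi$ has a zero or pole of order not divisible by $\ell-1$. Then $\sum_z e(\Phi(z))\chi(\Psi(z))=O(\sqrt\ell)$. The constant depends only on $\deg\Phi$ and the number of distinct zeros and poles of $\Psi$.
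- **Lang–Weil** [19]. A geometrically irreducible variety of dimension $d$ has $(1+o(1))\ell^d$ points over growing extensions $\mathbb F_\ell$ of its field of definition.
- **Rosenlicht's lemma** [21]. Let $E\subseteq F$ have characteristic zero, and let $c_j\in E$ be linearly independent over $\mathbb Q$. If $dv+\sum_jc_j\,du_j/u_j=0$ as a differential of $F$ over $E$, then $v$ and all $u_j$ are algebraic over $E$.

**Lemma A.1.** *Take $q$ independent statistics over an algebraically closed field of characteristic zero, and let $n>2q$. Let $U\subseteq\mathbb A^k$ be a dense open set on which all $\varphi$, $\psi$ and $1/\psi$ are regular. Prescribe arbitrary values for the sums and nonzero values for the products.*

*Then the solution set in $U^n$ is nonempty. Each of its components has dimension $nk-q$ and projects dominantly to every factor $U$. For a saturated list, the solution set is irreducible.*

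*Proof.* Replace the $\psi$ by a basis of the saturation of their group. This writes the solution set as a nonempty finite union of solution sets of a saturated list. Dominance follows from nonemptiness by shrinking $U$. It remains to show that a saturated list gives an irreducible set of dimension $nk-q$.

For bounded degrees this is a first-order statement. We may therefore assume that all data, including the absolutely irreducible factors of the $\psi$, are defined over a finite field $\mathbb F_\ell$ of large characteristic.

The functions $\varphi,\psi$ map $U(\mathbb F_\ell)$ to the group $G=\mathbb F_\ell^a\times(\mathbb F_\ell^*)^{q-a}$, where $a$ is the number of sums. A nontrivial character of $G$ pulls back to $e(\Phi)\chi(\Psi)$, where $\Phi$ is a linear combination of the $\varphi$ and $\Psi$ is a monomial in the $\psi$. By independence and saturation, either $\Phi$ is nonconstant, or some irreducible factor of $\Psi$ has exponent not divisible by $\ell-1$.

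This alternative persists on all but a fraction $O(1/\ell)$ of the affine lines. Averaging Weil's bound over lines bounds the character sum over $U$ by $O(\ell^{k-1/2})$, uniformly in the character. By Fourier inversion, the number of solutions is
$$|U(\mathbb F_\ell)|^n/|G|+O(\ell^{nk-n/2})=(1+o(1))\,\ell^{nk-q}.$$
Let $\mathbb F_\ell$ grow through fields over which all components are defined. By Lang–Weil there is exactly one component of dimension $nk-q$ and none of larger dimension. There is none of smaller dimension, because there are only $q$ equations. ∎

**Lemma A.2.** *Let $K_0\subseteq B$ and $K_0\subseteq E\subseteq\Omega$ be algebraically closed. Put $t=\operatorname{trdeg}(E/K_0)$, and let $n>2t+2$. Then $\dim N(E)\le t$. If a protocol started from $K_0$ reaches $E$, then $\dim N(E)=t$ and every $x_i$ is generic over $E$.*

*Proof.* The transcendence degree of $x$ over $E$ is at least $nk-t$. By Lemma A.1, there cannot be $t+1$ independent known statistics.

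In a protocol, the $t$ statistics that raise the transcendence degree are independent by (S). So $x$ is a generic point of a component of their solution set, and this component projects dominantly to every factor. ∎

### A.2 Proofs of Section 3.3

Let $g$ be a gradient rule of width $w=w(f)$, and let $n\ge4(w+1)^2$. By Lemma 3.4, $g$ is fixed by every automorphism of $\Omega$ over $B$ that permutes the $x_i$. Its coefficients are therefore symmetric elements of $B(x)$.

Fix any algebraically closed $K_0\subseteq B$ such that $K_0(x)$ contains $f$ and these coefficients. Choose a transcendence basis $\theta_1,\dots,\theta_w$ among the coefficients. Let $H$ be the relative algebraic closure of $K_0(\theta)$ in $K_0(x)$, and let $\bar H$ be its algebraic closure in $\Omega$.

The derivations $D_a=\partial/\partial\theta_a$ act on $\bar H$, and on rational functions over $\bar H$ through their coefficients. By (G) and symmetry, every $x_i$ is generic over $\bar H$.

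**Lemma A.3.** *The vectors $D_1g,\dots,D_wg$ form a basis of $N(\bar H)$. The form $g\cdot dy$ is closed, and $f-S_\varphi(x)\in\bar H$ for some $\varphi\in\bar H(y)$.*

*Proof.* Apply the exterior derivative over $K_0$ to $df=\sum_ig(x_i)\cdot dx_i$. This gives
$$0=\sum_i\big(d_y(g\cdot dy)\big)(x_i)+\sum_ad\theta_a\wedge\eta_a,\qquad \eta_a=\sum_i(D_ag)(x_i)\cdot dx_i.$$
The second sum is an alternating form of rank at most $2w$. If $g\cdot dy$ were not closed, the first sum would have $n$ nonzero diagonal blocks and rank at least $2n$. So $g\cdot dy$ is closed, and both sums vanish. By Cartan's lemma, each $\eta_a$ lies in the span of the $d\theta_b$. Hence $\eta_a$ vanishes as a differential over $\bar H$.

Every closed rational form $h\cdot dy$ over $\bar H$ can be written as
$$d\varphi+\sum_jc_j\,d\psi_j/\psi_j,\qquad c_j\in\bar H\text{ linearly independent over }\mathbb Q.\tag{1}$$
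To see this, integrate $h_1$ with respect to $y_1$ by partial fractions. Its residues are constant, because $\partial_lh_1=\partial_1h_l$ has no residues. Subtracting the differential of the integral leaves a closed form in $y_2,\dots,y_k$, to which induction applies. Finally, express the residues in a basis of the additive group they generate.

Apply (1) to $h=D_ag$. The equation $\eta_a=0$ becomes
$$dS_\varphi(x)+\sum_jc_j\,dP_{\psi_j}(x)/P_{\psi_j}(x)=0.$$
By Rosenlicht's lemma, all these statistics are known to $\bar H$. Thus $D_ag\in N(\bar H)$. The same argument for $h=g$, with $S_\varphi(x)-f$ in place of $S_\varphi(x)$, gives $f-S_\varphi(x)\in\bar H$.

A derivation $\sum_ac_aD_a$ that annihilates $g$ annihilates its coefficients, hence all $\theta_a$, and so is zero. The $D_ag$ are therefore independent. They span $N(\bar H)$ by Lemma A.2. ∎

By (S), we can choose a saturated list $T=(T_1,\dots,T_w)$ of independent statistics known to $\bar H$. Let $t_b=T_b(x)$, and let $U$ be the open set on which the functions $\varphi,\psi,1/\psi$ of this list are regular. By Lemma A.1, the set $Z=\{T=t\}\subseteq U^n$ is irreducible of dimension $nk-w$. So $x$ is a generic point of $Z$ over $\bar H$. Put
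$$M_{ab}=\begin{cases}D_aT_b-D_at_b&\text{if }T_b\text{ is a sum},\\ D_aT_b/T_b-D_at_b/t_b&\text{if }T_b\text{ is a product},\end{cases}\qquad J=\det(M_{ab}).$$
In both cases $M_{ab}$ is a *sum* $S_{m_{ab}}$, with $m_{ab}$ regular on $U$.

We claim that $J(x)\ne0$. Let $\omega_b$ be the slope of $T_b$. Differentiating $T_b(x)=t_b$ gives
$$\sum_i\omega_b(x_i)\cdot dx_i=-\sum_aM_{ab}(x)\,d\theta_a.$$
By (G), some $w$ of the $x_i$ are jointly generic over $\bar H$. The left-hand sides are therefore independent, which proves the claim.

Let $\sigma$ be a $K_0$-embedding of $\bar H$ into a field $F$, and let $\xi\in F^{nk}$. Call $\sigma$ a *solution at $\xi$* if $\xi\in(\sigma U)^n$ and $(\sigma T)(\xi)=\sigma t$. Call it *regular* if also $(\sigma J)(\xi)\ne0$.

**Lemma A.4.** *All regular solutions at the same point $\xi$ agree on $H$.*

*Proof.* Write $c\in H$ as $a(x)/b(x)$ with $a,b\in K_0[X]$. The polynomial $c\,b(X)-a(X)$ vanishes at $x$, hence on $Z$. Every solution at every point $\xi$ therefore satisfies
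$$\sigma(c)\,b(\xi)=a(\xi).\tag{2}$$

Now let $\sigma$ be regular at $\xi$. The Taylor map
$$c\mapsto\sum_\beta\sigma(D^\beta c)\,u^\beta/\beta!$$
is a $K_0$-algebra homomorphism $\bar H\to F[[u_1,\dots,u_w]]$. Apply it to the equations $T=t$, and substitute $X=\xi+\varepsilon$ with new variables $\varepsilon$. The Jacobian with respect to $u$ at the origin is $(\sigma M)(\xi)$, up to nonzero column factors.

The formal implicit function theorem gives a solution $\tilde\sigma\colon\bar H\to F[[\varepsilon]]$ at $\xi+\varepsilon$ that reduces to $\sigma$ at $\varepsilon=0$. By (2), $\tilde\sigma(c)=a(\xi+\varepsilon)/b(\xi+\varepsilon)$. This series does not depend on $\sigma$, so neither does its constant term $\sigma(c)$. ∎

**Proof of Theorem 3.8.** Take $K_0$ countable. We build a protocol from $K_0$ that may also adjoin complex constants. Adjoining $B$ to all its fields then gives a protocol as in Definition 3.6. When applying Lemma A.2, we count the constants as part of the starting field.

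It suffices to reach a field containing $H$ in $2w$ rounds of $w$ statistics each. One more sum then yields $f$, by Lemma A.3.

*The potential.* Let $K$ be the current field, and put $N=N(\bar H)$. Let $\Lambda(K)$ be the affine space of $\Omega$-linear functionals $\mu$ on $\Omega(y)$ with
$$\mu(\varphi)=S_\varphi(x)\quad\text{for all }\varphi\in A(\bar H)+A(K).$$
The function $J(\mu)=\det(\mu(m_{ab}))$ is a polynomial in finitely many coordinates of $\mu$. It does not vanish identically on $\Lambda(K)$, because $J(x)\ne0$. Define
$$d(K)=w-\dim(N\cap N(K)),\qquad\delta(K)=\deg J|_{\Lambda(K)}.$$
Both numbers lie in $\{0,\dots,w\}$, and neither increases when $K$ grows. We show that if $H\not\subseteq K$, then one round lowers $d+\delta$.

*The round.* Let $E$ be the algebraic closure of the compositum $KH$. Choose $\operatorname{trdeg}(E/K)$ complex numbers $u$ that are algebraically independent over the countable field $K(x)$. Let $E'$ be the algebraic closure of $K(u)$.

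The fields $E$ and $E'$ are isomorphic and linearly disjoint over $K$. Hence some automorphism $\sigma$ of $\Omega$ fixes $K$, interchanges $E$ and $E'$, and satisfies $\sigma^2=\mathrm{id}$ on both. It does not fix $H$ pointwise, since $E\cap E'=K$.

By Lemma A.2, each $x_i$ is generic over $K$, and hence over $E'$. So the statistics $\sigma T_1,\dots,\sigma T_w$ are defined at $x$. Let $K'$ be the algebraic closure of $E'((\sigma T)(x))$. Then $N(K')\supseteq N(K)+\sigma N$. If $d(K')<d(K)$, we are done. Otherwise
$$N\cap\big(N(K)+\sigma N\big)\subseteq N(K).\tag{3}$$

*The true and the guessed equations are consistent.* Evaluation of sums at $x$ is a linear functional on $A(\bar H)+A(K)$. Evaluation at $\sigma x$ is a linear functional on $\sigma A(\bar H)+A(K)$. By (3) and (S), these two spaces intersect in $A(K)$. The functionals agree there, because $\sigma$ fixes $K$. They therefore have a common extension, and
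$$\Lambda'=\Lambda(K)\cap\sigma\Lambda(K)$$
is nonempty. Here $\sigma$ acts by $\mu\mapsto\sigma\circ\mu\circ\sigma^{-1}$, and it preserves $\Lambda'$.

Next, let $\Gamma$ be the group generated by $\Omega^*$ and the functions $\psi$ of the products in $T$. Consider the homomorphisms $\psi\mapsto P_\psi(x)$ on $\Gamma$ and $\psi\mapsto P_\psi(\sigma x)$ on $\sigma\Gamma$. By (3) and (S), every element of $\Gamma\cap\sigma\Gamma$ is a constant multiple of a function whose product is known to $K$. The homomorphisms thus agree on the intersection. They extend to a homomorphism $\chi\colon\Gamma\cdot\sigma\Gamma\to\Omega^*$ with $\chi(c)=c^n$ on constants.

*The determinant vanishes on $\Lambda'$.* Let $\mu\in\Lambda'$. Choose a basis, modulo constants, of the group $\Gamma\cdot\sigma\Gamma$. Choose also a basis, modulo constants, of the span of the functions summed in $T$, $\sigma T$, $M$ and $\sigma M$. Together these give at most $2w+2w^2$ independent statistics.

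By Lemma A.1, they take the values prescribed by $\chi$ and $\mu$ at some $\xi\in(U\cap\sigma U)^n$. Both the inclusion $\bar H\subset\Omega$ and $\sigma$ are solutions at $\xi$, and they differ on $H$. Lemma A.4 gives
$$J(\mu)\cdot(\sigma J)(\mu)=0.$$
Since $\Lambda'$ is an affine space, one of the two factors vanishes identically on it. Since $\sigma$ preserves $\Lambda'$ and interchanges the factors, both do.

*The degree drops.* The top-degree form of $J|_{\Lambda(K)}$ does not depend on the choice of origin. Choosing the origin in $\Lambda'$ shows that this form vanishes on the direction space of $\Lambda'$. That space contains the direction space of $\Lambda(K')$, because $\sigma A(\bar H)+A(K)\subseteq A(K')$. Hence $\delta(K')<\delta(K)$. ∎

**Proof of Theorem 3.9.** Choose distinct nonconstant monomials $\alpha_{ij}(y)$ for $1\le i\le m$ and $0\le j\le m$. By Lemma A.1, the entries of the matrix $C=(S_{\alpha_{ij}}(x))$ are algebraically independent. Let $z=(1,z_1,\dots,z_m)$ solve $Cz=0$, and put $f=z_1$. Then $z_1,\dots,z_m$ are algebraically independent.

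Differentiating $Cz=0$ gives a gradient rule
$$g=\sum_{i,j}\eta_iz_j\alpha_{ij}',$$
where $-\eta$ is the first row of the inverse of $(C_{ij})_{i,j\ge1}$. So $w(f)\le2m$, and each $z_j$ is a constant multiple of a ratio of coefficients of $g$.

Suppose that $q\le m^2/8$ statistics compute $f$. By Theorem 3.7 and Lemma 3.4, $2q$ statistics compute $z$. Each statistic lowers the transcendence degree of $z$ over the current field by at most one. Hence this degree equals $d=\lfloor m/2\rfloor$ over some intermediate field $K$. Let $E$ be the algebraic closure of $K(z)$. Lemma A.2 gives
$$\dim N(K)\le2q,\qquad\dim N(E)\le\dim N(K)+d.$$

Identify the span of the $\alpha_{ij}'$ with $\Omega^m\otimes\Omega^{m+1}$. The equations $Cz=0$ show that $N(E)$ contains $\Omega^m\otimes z$. So $N(K)$ meets $\Omega^m\otimes z$ in dimension at least $m-d$. The same holds for every conjugate of $z$ over $K$, because $N(K)$ is invariant under automorphisms over $K$.

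Choose a transcendence basis over $K$ among the $z_j$. For each of its $d$ elements, take an automorphism that adds 1 to that element and fixes the others. Together with $z$, this gives $d+1$ linearly independent conjugates. The corresponding subspaces form a direct sum, so
$$2q\ge\dim N(K)\ge(d+1)(m-d)>m^2/4,$$
a contradiction. ∎

### A.3 Proofs of Section 3.4

**Proof of Theorem 3.10.** By Lemma 3.4, the given rule has least width, and we may assume that this width is $w$. Use the notation of Section A.2 with $K_0=B$.

By Lemma A.3, $g=\nabla\varphi$ for a polynomial $\varphi=\sum_\alpha c_\alpha y^\alpha$ with coefficients in $H\cap B[x]$. The differential of $f-S_\varphi(x)$ lies in the span of the $d\theta_a$, so this polynomial lies in $H$ too. Adjust the constant term $c_0$ so that $f=S_\varphi(x)$. Differentiating this equation gives $S_{D_b\varphi}(x)=0$. We may therefore take
$$T_b=S_{D_b\varphi},\qquad t_b=0,\qquad m_{ab}=D_aD_b\varphi.$$

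*Step 1: the $c_\alpha$ are rational in free power sums.* To a vector $p=(p_\alpha)_{1\le|\alpha|\le\deg\varphi}$ associate the functional with $\mu(1)=n$ and $\mu(y^\alpha)=p_\alpha$. The equations $\mu(D_b\varphi)=0$ define an affine subspace $\Lambda$ of codimension $w$ over $H$. It contains $p(x)$.

Let $p$ be the generic point of $\Lambda$, and let $F=H(p)$ be its function field. Then $J(\mu)\ne0$. Differentiating the equations of $\Lambda$ therefore expresses the $d\theta_a$ through the $dp_\alpha$. The transcendence degree of $F$ over $B$ equals the number of coordinates of $p$. So $p$ is a transcendence basis of $F$ over $B$.

Let $\sigma$ be an automorphism of $\bar F$ over $B(p)$. By Lemma A.1, there is a point $\xi$ at which the sums of all $D_b\varphi$, all $m_{ab}$, and their images under $\sigma$ take the values given by $\mu$. The identity and $\sigma$ are regular solutions at $\xi$. By Lemma A.4, $\sigma$ fixes $H$. Hence $F=B(p)$.

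*Step 2: they are polynomials.* Let $O$ be the localization of $B[p]$ at an irreducible polynomial. Embed its completion in $\kappa[[s]]$, where $\kappa$ is the algebraic closure of the residue field.

Choose an $O$-basis $e_1,\dots,e_w$ of the intersection of $O[y]$ with the $F$-span of the $D_b\varphi$. The reductions $\bar e_b$ are linearly independent. They are even independent modulo constants, since $\mu(e_b)=0$, $\mu(1)=n$, and $\mu$ has coordinates in $O$.

By Lemma A.1, the equations $S_{\bar e_b}=0$ define a set of dimension $nk-w$. Their Jacobian loses rank only where all $X_i$ are critical points of one nonzero combination of the $\bar e_b$. That locus has dimension at most $w-1+n(k-1)<nk-w$. Hensel's lemma thus gives $\xi\in\kappa[[s]]^{nk}$ with $T(\xi)=0$.

Apply (2) with $b=1$. It shows that $c_\alpha$ is the value at $\xi$ of a polynomial over $B$, so $c_\alpha\in O$. As $O$ was arbitrary, $c_\alpha=C_\alpha(p)$ for a polynomial $C_\alpha$ over $B$.

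This identity holds at the generic point of $\Lambda$, and hence also at $p(x)$. Consequently,
$$Q=nC_0+\sum_{\alpha\ne0}C_\alpha p_\alpha=\mu(\varphi)$$
satisfies $Q(p(x))=f$. Moreover,
$$dQ=\sum_{\alpha\ne0}c_\alpha\,dp_\alpha+\sum_b\mu(D_b\varphi)\,d\theta_b=\sum_{\alpha\ne0}c_\alpha\,dp_\alpha.$$
The partial derivatives of $Q$ therefore lie in $H$, and its Hessian has rank at most $w$.

*Step 3: coefficients and degree.* We first show that a nonzero polynomial $R(p)$ of Hessian rank at most $2w$ cannot satisfy $R(p(x))=0$. We may embed its coefficients in $\mathbb C$. By Lemma 3.11(a), $R$ is a nonzero constant on some affine subspace of codimension at most $2w+1$. By Lemma A.1, this subspace contains a point $p(\xi)$.

We apply this three times.

- For every automorphism $\tau$ of $B$ over $\mathbb R(x_0)$, it gives $Q-\tau Q=0$. So $Q\in\mathbb R(x_0)[p]$.
- Suppose the least common denominator $h(x_0)$ of $Q$ is nonconstant. Specialize $hQ$ at a complex zero of $h$ where it stays nonzero. The result vanishes on $p(x)$, a contradiction. So $Q\in\mathbb R[x_0,p]$.
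- Give $p_\alpha$ weight $|\alpha|$, and the entries of $x_0$ weight 1. The top weighted form of $Q$ is a limit of rescalings of $Q$, so its Hessian in $p$ has rank at most $w$. It would vanish on $p(x)$ if its weight exceeded $\Delta$. So $Q$ has weighted degree at most $\Delta$. ∎

**Proof of Theorem 3.12.** We treat the components of $f_n$ in parallel. If the layer is backpropagatable, Lemma 3.3 provides a constant $w$. The finitely many $n<4(w+1)^2$ require only finitely many power sums. For the other $n$, take $Q$ from Theorem 3.10. It has polynomial degree and polynomially many variables.

*(1) The procedure.* A node keeps its feature $x_0$ and maintains an affine space $\{z:Rz=s\}$ containing $p=p(x)$. The rows of $R$ are independent, and initially there are none. Put
$$a=R^{\mathsf T}(RR^{\mathsf T})^{-1}s,\qquad\Pi=I-R^{\mathsf T}(RR^{\mathsf T})^{-1}R.$$

Let $\ell=k+w(w+1)/2$. For each of $w$ rounds, fix real vectors $v_0,\dots,v_\ell$. Choose all their entries, over all rounds, algebraically independent over the coefficients of $Q$. In a round, consider the matrices
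$$G_j=\Pi\,\nabla_p^2Q(x_0,a+\Pi v_j)\,\Pi\qquad(0\le j\le\ell).$$
List their minors of size at most $w$ in decreasing order of size, ending with the empty minor. Select the first nonzero minor, and append the corresponding rows of its matrix to $R$. They are independent and orthogonal to the old rows. For each new row $\rho$, obtain
$$\rho\cdot p=\sum_{i=1}^n\sum_\alpha\rho_\alpha x_i^\alpha$$
by one sum over the neighbors.

*Correctness.* The entries of $a$ and $\Pi$ lie in the field generated by the coefficients of $Q$, the vectors of earlier rounds, and the at most $\ell$ numbers $(x_0,s)$. Adjoining $\ell$ numbers cannot make all $\ell+1$ current vectors non-generic. So some $v_j$ is generic over this field, and $G_j$ has the maximal Hessian rank of $Q$ on the current affine space.

By Lemma 3.11(b), this rank drops in every round until it is zero, whatever the answers are. After $w$ rounds and at most $w(w+1)/2$ sums, $Q$ is affine on the current space. One more sum gives
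$$f_n=Q(x_0,a)+\nabla_pQ(x_0,a)\cdot(p-a).$$

*The circuits.* The node stores only $(x_0,s)$, with unused positions set to zero. Call the sequence of selected minors a *history*. There are polynomially many histories.

For a fixed history, all the quantities above are rational functions of the constantly many variables $(x_0,s)$. Their denominators are nonzero whenever that history applies. Since $R$ has constantly many rows, a round multiplies their degrees by $O(\deg Q+1)$. The degrees thus stay polynomial, and numerators and denominators can be computed as sums of polynomially many monomials.

The indicator of a history is a product of polynomially many tests $z\,\mathrm{inv}(z)$ or $1-z\,\mathrm{inv}(z)$. A wrong history receives a zero factor at its first wrong choice. Summing over histories gives message and update functions in $\mathrm{FAC}^0_{\mathbb R}[\mathrm{inv}]$.

*(2)* Some history applies on a nonempty open set of inputs. Follow that history, keeping numerators and denominators separate. This gives $f_n=u/v$, where $u$ and $v\ne0$ have division-free circuits of constant depth and polynomial size.

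We remove the division as in [22]. Shift and scale so that $v(0)=1$, and let $\Delta=\deg f_n$. Then $f_n$ is the part of degree at most $\Delta$ of
$$u\sum_{j=0}^{\Delta}(1-v)^j.$$
This expression has polynomial degree. Interpolation in a common scaling of the inputs therefore extracts the required part in constant depth and polynomial size.

*(3)* If one backward network serves all graph sizes, Lemma 3.3 bounds $\deg_yg$ by a constant. Theorem 3.10 then gives the stated form.

Conversely, suppose $f_n$ has that form. In a first layer, node $v$ keeps $x_v$ and computes
$$a_{v\alpha}=\partial(\lambda_v\cdot Q_n)/\partial p_\alpha,\qquad b_v=\nabla_{x_0}(\lambda_v\cdot Q_n).$$
These are constantly many polynomials of polynomial degree in $x_v$, $\lambda_v$ and constantly many power sums, so they lie in $\mathrm{FAC}^0_{\mathbb R}$. In a second layer, node $u$ outputs
$$b_u+\sum_{v\text{ adjacent to }u}\ \sum_{1\le|\alpha|\le r}a_{v\alpha}\,\nabla(x_u^\alpha).$$
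By the chain rule, this is the backward pass. ∎
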